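# Minimax Limits of Partial Label Learning with Augmented Classes from Filtered Random Candidate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Label Learning with Augmented Classes (PLLAC) trains on candidate label sets over $k$ known classes and is tested on $K=k+a$ classes. Hu et al. gave an unbiased risk estimator for it, assuming that the known classes are distributed alike in training and testing. They build training sets by deleting every example whose candidate set contains an augmented class. This can break the assumption when some instances are more ambiguous than others.

We determine what any learner can achieve after such filtering. In our model, each wrong label becomes a candidate independently, with a hidden instance-dependent probability of at most $\gamma$, and $k,a,\gamma$ are known. On a finite instance space, the minimax excess risk converges to a positive limit, which we identify exactly. For $a=1$ and $\gamma\le3/4$ the limit is $\rho^k$, where $\rho=(1-\sqrt{1-\gamma})/(1+\sqrt{1-\gamma})$. The population minimizer of the objective of Hu et al. can have excess risk $\rho$. As $k$ grows with $a/K$ fixed, the limit jumps from $0$ to $1/2$ at $\gamma=1-(a/K)^2$. With many augmented classes, attainable accuracies can require arbitrarily high powers of $K$ examples, even when candidate sets have fewer than two labels on average. Our upper bounds come from weighting each example by a function of its candidate set size.

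## 1 Introduction

Accurate labels are expensive, and a training set rarely covers every class that a deployed model will meet. Partial Label Learning (PLL) addresses the first difficulty by letting annotators return a set of candidates that contains the true label [2]. Learning with Augmented Classes (LAC) addresses the second by using unlabeled data to recognize unseen classes [6].

Hu et al. [1] combined the two tasks into PLLAC. They derived an unbiased risk estimator and a parametric estimation error bound from the *class shift condition*
$$P_{\rm te}=\theta P_{\rm PL}+(1-\theta)P_{\rm ac},\tag{1}$$
where $P_{\rm te}$, $P_{\rm PL}$ and $P_{\rm ac}$ are the distributions of test, partially labeled and augmented-class instances.

With exact labels, one obtains Eq. (1) by keeping the examples of the known classes. With partial labels, one cannot tell which examples these are. The experiments of [1, Section 4.1] therefore keep an example only if *all* its candidates are known classes.

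This filter favors easy examples. Suppose a blurred photograph receives the set {herring gull, Caspian gull}, and the Caspian gull is an augmented class. The photograph is deleted, although it may show a herring gull. Blurred photographs thus become scarcer in the training set than in the unlabeled data, and an estimator based on Eq. (1) reads the difference as a new class.

The surviving sets carry some evidence about the deleted ones, since a large surviving set indicates an ambiguous instance. We ask how much of the bias this evidence can remove. We assume independent label flipping at a hidden instance-dependent rate in $[0,\gamma]$, with $k,a,\gamma$ known. The first three contributions concern finite instance spaces and cover all learners.

- (**Exact limit**) We find the limiting minimax excess risk for every $k,a,\gamma$. With one augmented class and $\gamma\le3/4$, the excess risk $\rho$ that the objective of [1] can incur is reducible to $\rho^k$ and no further.
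- (**Threshold**) For $k\to\infty$ with $a/K$ fixed, the limit tends to $0$ if $\gamma<1-(a/K)^2$ and to $1/2$ if $\gamma>1-(a/K)^2$.
- (**Sample complexity**) Let $\Lambda=K\gamma$. For fixed $k,\Lambda$ and $K\to\infty$, the learning curve is a staircase on which each step costs a factor $K$ more data. When $\Lambda$ and $K/k$ grow and $\Lambda/k$ is bounded by a constant below $2$, constant accuracy costs $(K/k)^{(1/2+o(1))\Lambda}$ examples per instance.
- (**Method**) We give a size-weighted estimator of the zero-one risk, with an error bound for countable classes of finite Natarajan dimension. It needs neither $\theta$ nor label confidences.

Section 2 reviews earlier work. Section 3 states the model, the estimator and the theorems. Section 4 gives numerical examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 RELATED WORK

### 2.1 Partial Label Learning

Cour et al. [2] and Liu and Dietterich [3] established learnability under a bounded ambiguity degree. Feng et al. [4] derived the risk-consistent (RC) loss, and Lv et al. [5] generated candidate sets by independent flipping. In these works the training set covers all classes, so nothing is filtered. Mohammad and Younis [11] treat novel classes under class-dependent coarsening in a label hierarchy, which is a different observation model.

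### 2.2 Learning with Augmented Classes

Unbiased risk estimators for LAC were given by Zhang et al. [6] and Shu et al. [7]. These works, like [1] and the study of open-set label shift [8], assume that each known class has the same instance distribution in training and testing. Filtering can violate this.

Instance-dependent selection has been studied in positive-unlabeled learning. Bekker et al. [9] use inverse-propensity weights. Coudray et al. [10] obtain the minimax rate $\sqrt{V/(ne)}$ for VC dimension $V$ and propensities at least $e$, when the propensities of labeled examples are known. In our setting they are hidden, and candidate sets give indirect evidence about them. We know of no earlier analysis of this setting.

### 2.3 Mixtures and Polynomial Approximation

The unseen mass of a binomial mixture is not identifiable in general, as Link [12] showed for capture-recapture. Our Lemma 1 is the standard duality between moment matching and polynomial approximation. Wu and Yang [13] used this duality, together with Chebyshev weights, to estimate support size, and our case $a=1$ reduces to the same extremal problem. See [14, 15] for recent related results on mixtures.

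For general $a$ we meet Lorentz's *incomplete polynomials* [16]. The square in our threshold comes from the theorems of Lorentz, Saff and Varga [17], and von Golitschek [18]. Lemma 5 is a quantitative form of that phenomenon, proved by classical arguments. The randomized rule in Lemma 3 is Manski's minimax-regret rule [19]. Our contribution is the reduction of filtered PLLAC to these problems and the resulting learning bounds.

## 3 THE PROPOSED METHOD AND ITS LIMITS

We first formulate the problem and derive the estimator. We then bound the minimax risk and compare it with the objective of [1].

### 3.1 Problem Formulation

Fix $k\ge2$, $a\ge1$, $K=k+a$ and $0<\gamma<1$. The known classes are $[k]=\{1,\dots,k\}$. A *source* generates a record as follows.

1. Draw $(x,y)$ from an arbitrary distribution on $\mathcal X\times[K]$.
2. Draw a flipping rate $q\in[0,\gamma]$ from an arbitrary law $\nu_x$, independently of $y$ given $x$.
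3. Form $S$ from $y$ by adding each other label in $[K]$ independently with probability $q$.
4. Output $(x,S)$ if $S\subseteq[k]$, and the unlabeled record $(x,\bot)$ otherwise.

The learner knows $k,a,\gamma$ and receives $n$ independent records. It outputs $h:\mathcal X\to[k]\cup\{\mathrm{ac}\}$. Its risk is $R(h)=\mathbb P(h(x)\ne\bar y)$ under the distribution of Step 1, where $\bar y=y$ for $y\le k$ and $\bar y=\mathrm{ac}$ otherwise. We write $\theta=\mathbb P(y\le k)$.

For $|\mathcal X|=d<\infty$, the minimax excess risk is
$$\mathcal M_n=\inf_{\widehat h}\ \sup_{\text{sources}}\Big(\mathbb E R(\widehat h)-\min_hR(h)\Big),$$
where learners may randomize. Let $n^*(\epsilon)$ be the least $n$ with $\mathcal M_n\le\epsilon$. Table 1 lists further notation.

**Table 1. Notations**

| Symbol | Description |
|---|---|
| $r(x)$ | $\mathbb P(y\le k\mid x)$ |
| $\eta_j(x)$ | $\mathbb P(y=j\mid x,\ y\le k)$ |
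| $\phi_z(q)$ | $q^z(1-q)^{K-1-z}$ |
| $\mathcal V_D$ | the span of $\phi_0,\dots,\phi_{D-1}$ |
| $\lVert\cdot\rVert$ | the maximum norm on $[0,\gamma]$ |
| $\Lambda$ | $K\gamma$, a bound on the expected number of false candidates |

The probability of recording a nonempty set $S\subseteq[k]$ is
$$\mathbb P(S\mid x)=r(x)\sum_{j\in S}\eta_j(x)\int\phi_{|S|-1}\,d\nu_x.\tag{2}$$
Singleton sets therefore identify $\eta(x)$, and classification among the known classes remains learnable. The difficulty is to recover $r(x)$, which is needed to decide between a known class and $\mathrm{ac}$.

### 3.2 Size-Weighted Risk Estimator

Fix $1\le D\le k-1$ and $F=\sum_{z<D}c_z\phi_z\in\mathcal V_D$. Give a recorded set of size $z+1\le D$ the weight
$$w=c_z\Big/\binom{k-2}{z},$$
and give weight $0$ to larger sets and to $\bot$. Define
$$\psi_j=w\,\mathbf 1\{j\notin S\}\quad(j\in[k]),\qquad \psi_{\rm ac}=\frac1{k-1}\sum_{j=1}^k\psi_j.$$
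For distinct $y,j\in[k]$, exactly $\binom{k-2}z$ subsets of $[k]$ of size $z+1$ contain $y$ and omit $j$. Hence, for $y\le k$,
$$\mathbb E[\psi_j\mid x,y,q]=F(q)\mathbf 1\{j\ne y\},\qquad \mathbb E[\psi_{\rm ac}\mid x,y,q]=F(q).\tag{3}$$
For $y>k$, all these variables vanish. Writing $\psi^{(i)}$ for their values on the $i$-th record, we set
$$\widehat R_F(h)=\frac1n\sum_{i=1}^n\Big[\psi^{(i)}_{h(x_i)}+\mathbf 1\{h(x_i)\ne\mathrm{ac}\}\big(1-\psi^{(i)}_{\rm ac}\big)\Big].\tag{4}$$

This estimator would be unbiased if $F\equiv1$. That choice is unavailable, because
$$\mathcal V_D=\operatorname{span}\{(1-q)^{K-D},\dots,(1-q)^{K-1}\}\tag{5}$$
contains no nonzero constant when $D\le k$. We next show that the same obstruction binds every learner.

### 3.3 Theoretical Analysis

**Definition 1.** *For $1\le D\le k$, let*
$$E_D=\min_{F\in\mathcal V_D}\|1-F\|,\qquad \pi_D=\frac{1-E_D}{1+E_D}.$$
*For $0<\pi<1$, let*
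$$\Psi(\pi)=\max_{1\le b\le2}\frac{(b-1)(1-\pi b)}{(1-\pi)b}=\begin{cases}\dfrac{1-\sqrt\pi}{1+\sqrt\pi},&\pi\ge1/4,\\[2mm]\dfrac{1-2\pi}{2-2\pi},&\pi\le1/4.\end{cases}\tag{6}$$

The maximum is attained at $b=\min\{2,\pi^{-1/2}\}$. Eq. (5) gives $E_D>0$, and the choice $F=\phi_0$ gives $1-E_D\ge(1-\gamma)^K$. We also have
$$\max\{E_D/2,\ 1/2-\pi_D\}\le\Psi(\pi_D)\le(1-\pi_D)/2\le E_D.\tag{7}$$
The lower bounds follow by taking $b=1+E_D$ and $b=2$. The upper bound follows from the AM–GM inequality.

**Theorem 1.** *Let $|\mathcal X|=d$, $n\ge1$ and $1\le D\le k$. Put $\beta_D=(k/a)^D$ for $D<k$, put $\beta_k=0$, and let*
$$W_D=576^D(1-\gamma)^{-4K}\max\{1,D/(k\gamma)\}^{D-1}.$$
*Then*
$$\Big(1-\frac{n\beta_D}d\Big)\Psi(\pi_D)\ \le\ \mathcal M_n\ \le\ \Psi(\pi_D)+9\sqrt{\frac{W_D\,d}n}.$$
*The lower bound holds even for learners that are told the law of $x$. If $d\ge2$ and they are also told $\theta$, the minimax excess risk is still at least $(1-3n\beta_D/d)E_D/2$.*

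Thus neither unlimited unlabeled data nor an exact mixture proportion removes the error. The upper bound uses only sets of size at most $D$. The lower bound says that larger sets do not help while $n\ll d/\beta_D$.

**Theorem 2.** *For every finite $\mathcal X$, the sequence $\mathcal M_n$ decreases to $\mathcal M_\infty=\Psi(\pi_k)>0$. Moreover:*

*(a) Let $a=1$ and $\rho=\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}}$. If $\rho^k\le1/3$, which holds whenever $\gamma\le3/4$, then $\mathcal M_\infty=\rho^k$.*

*(b) Let $\gamma^*=1-(a/K)^2$ and $0<\delta<1$. Then*
$$\gamma\le(1-\delta)\gamma^*\ \Longrightarrow\ \mathcal M_\infty\le e^{-\delta^2k/4},\qquad\quad \gamma^*\le(1-\delta)\gamma\ \Longrightarrow\ \mathcal M_\infty\ge\tfrac12-e^{-\delta^{3/2}k}.$$

One might expect learning to fail at $\gamma=k/K$, beyond which a typical candidate set is too large to fit among the known classes. The true threshold $\gamma^*=(k/K)(1+a/K)$ is larger. Below it, however, learning can still be very slow.

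**Theorem 3.** *Let $|\mathcal X|=d$ and $\gamma=\Lambda/K$.*

*(a) Fix $k,d,\Lambda$ and $1\le D\le k$. If $K\to\infty$ with $n/K^{D-1}\to\infty$ and $n/K^D\to0$, then*
$$\mathcal M_n\to\Psi\Big(\frac{1-e_D}{1+e_D}\Big),\qquad e_D=\min_{\deg p<D}\ \max_{0\le\lambda\le\Lambda}|1-e^{-\lambda}p(\lambda)|.$$
*Here $e_D$ is within a factor $e^\Lambda$ of $2(\Lambda/4)^D/D!$. Consequently, for any fixed $d,\Lambda$ and $c>0$, there are $k$ and $\epsilon>0$ such that $K^c<n^*(\epsilon)<\infty$ for all large $K$.*

*(b) Fix $0<\epsilon<1/2$ and $0<\delta_0<1$. If $\Lambda\to\infty$ and $K/k\to\infty$ with $\Lambda\le(2-\delta_0)k$, then, uniformly in $d$,*
$$n^*(\epsilon)=d\,(K/k)^{(1/2+o(1))\Lambda}.$$

The restriction on $\Lambda$ in (b) matches Theorem 2(b), since $K\gamma^*=(2-o(1))k$ in this regime.

We now turn to general instance spaces.

**Theorem 4.** *Let $\mathcal H$ be a countable class of Natarajan dimension at most $d$, where $d\ge1$. Let $1\le D\le k-1$ and $F\in\mathcal V_D$, and let $\widehat h$ minimize $\widehat R_F$ over $\mathcal H$. For a universal constant $C$,*
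$$\mathbb ER(\widehat h)-\inf_{h\in\mathcal H}R(h)\le2\|1-F\|+C\sqrt{\frac{(1+\mathbb Ew^2)\,d\log k}n}.$$

*(a) The best approximation $F$ has $\|1-F\|=E_D$ and $\mathbb Ew^2\le W_D$.*

*(b) For $a=1$, the weights $w=\frac{k(k-1)}{(k-|S|+1)(k-|S|)}$ on sets with $|S|<k$ give $\|1-F\|\le k\gamma^{k-1}$ and $\mathbb Ew^2\le30(1-\gamma)^{-3}$.*

*(c) Suppose $q$ is revealed on each kept record. With $w=(1-q)^{-a-1}$ on those records, the bound holds without its first term, and $\mathbb Ew^2\le(1-\gamma)^{-K}$.*

By (b), the correction is cheap when there is one augmented class and $\gamma$ is bounded away from $1$. By (c), a learner that sees $q$ needs only $O(4^\Lambda d\log k/\epsilon^2)$ records when $\gamma\le1/2$, whatever $K$ is. The powers of $K$ in Theorem 3 are therefore caused by the rates being hidden, and cannot be explained by the number of deleted examples.

**Remark 1.** The lower bounds of Theorem 1 apply to any $\mathcal H$ that realizes all patterns in $\{1,\mathrm{ac}\}^d$ on some $d$ points. On large instance spaces they also hold when $q$ is a deterministic function of $x$. Appendix A gives the precise statement.

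### 3.4 Bias of the Unweighted Risk Estimator

For a probability-valued model $f$ and a chosen proportion $\widehat\theta$, the population objective of [1] is
$$\widehat\theta\,\mathbb E_{P_{\rm PL}}\ell_{\rm RC}(f(x),S)+\Big(\mathbb E_{P_{\rm te}}[-\log f_{\rm ac}(x)]-\widehat\theta\,\mathbb E_{P_{\rm PL}}[-\log f_{\rm ac}(x)]\Big).\tag{8}$$
Here $\ell_{\rm RC}$ is cross-entropy averaged under the true label confidences. A risk penalty is added when the term in parentheses is negative.

**Proposition 1.** *There is a source on two points with the following property. For every $\widehat\theta\in(0,1)$, the minimizer of Eq. (8) over all $f$, with or without the penalty, has excess risk $\Psi((1-\gamma)^a)$. Ties are broken by a fixed order of labels. For $a=1$ and $\gamma\le3/4$, this excess risk equals $\rho$.*

This does not contradict the theorem of [1], which assumes Eq. (1). Under their synthetic uniform generation process, all known-class examples survive with the same probability, and Eq. (1) holds.

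## 4 EXAMPLES

The following values are computed from the formulas above. We report no experiments.

**One augmented class.** Take $k=9$ and $a=1$, as in the ten-class benchmarks of [1]. At $\gamma=1/2$, Proposition 1 gives excess risk $0.172$, while $\mathcal M_\infty\approx1.3\times10^{-7}$. At $\gamma=3/4$, the values are $0.333$ and $5.1\times10^{-5}$.

**Many augmented classes.** The Soccer Player experiment of [1] treats $54$ of $171$ classes as augmented. These counts give $\gamma^*\approx0.900$, compared with $k/K\approx0.684$.

**Small candidate sets.** Take $\Lambda=1$. Candidate sets then have fewer than two labels on average, and every known-class example survives with probability at least $1/e$. For fixed $k,d$ and large $K$, the minimax excess risk nevertheless stays near $0.245$ for $1\ll n\ll K$. It stays near $0.031$ for $K\ll n\ll K^2$. The best approximations are multiples of $e^{-\lambda}$ and $e^{-\lambda}(1+(e-1)\lambda)$, respectively.

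## 5 CONCLUSION

Filtering on candidate sets creates a selection bias that needs both partial labels and augmented classes to arise. Under independent flipping at a hidden bounded rate, and on finite instance spaces, we found exactly how much of this bias can be removed. We also found the threshold at which learning fails, and the sample complexity in two regimes with many augmented classes.

Our upper bounds require a known $K$ and a common flipping rate for known and augmented labels. Efficient surrogates for Eq. (4), and the sharp sample complexity when $a$ and $k$ are comparable, remain open.

## A PROOF FOR THEOREM 1

Throughout the Appendix, $\xi=1-\gamma$. In this section we write $E=E_D$ and $\pi=\pi_D$, and $F=\sum_{z<D}c_z\phi_z$ attains $E$.

**Lemma 1.** *There are nonnegative measures $\mu^+,\mu^-$ on $[0,\gamma]$, of masses $(1+E)/2$ and $(1-E)/2$, whose integrals agree on $\mathcal V_D$.*

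*Proof.* By the Hahn–Banach and Riesz theorems, some signed measure of total variation $1$ annihilates $\mathcal V_D$ and integrates the constant $1$ to $E$. Take its positive and negative parts. ∎

Let $\mu$ be a measure on $[0,\gamma]$ of mass $r\in(0,1]$. We say that a point $x$ has *type* $\mu$ if $\nu_x=\mu/r$ and its label is $1$ with probability $r$ and $k+1$ otherwise.

**Lemma 2.** *If two types agree on $\mathcal V_D$, their laws of the recorded outcome ($S$ or $\bot$) are within total variation $\beta_D$.*

*Proof.* By Eq. (2), the laws agree on every set of size at most $D$. Let $t,t'$ be their masses on larger sets. Their masses on $\bot$ differ by $|t-t'|$, so the distance is at most $(t+t'+|t-t'|)/2=\max\{t,t'\}$.

A larger recorded set contains at least $D$ false known labels and no augmented label. Therefore
$$t,t'\le\binom{k-1}D\max_{0\le q\le1}q^D(1-q)^a\le\frac{k^D}{D!}\Big(\frac D{ea}\Big)^D\le\Big(\frac ka\Big)^D.$$
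For $D=k$ the binomial coefficient is zero. ∎

**Lemma 3.** *Let $L(t,g)=(1-t)(g-1)_++t(1-g)_+$ and $I(b)=[\pi b,\min\{b,2\}]$. For each $b\in[0,2/\pi]$, there is $t(b)\in[0,1]$ such that $L(t(b),g)\le\Psi(\pi)$ for all $g\in I(b)$.*

*Proof.* Take $t=0$ if $b\le1$ and $t=1$ if $\pi b\ge1$. In both cases $L=0$.

Otherwise let $A=1-\pi b$, $B=\min\{b,2\}-1$ and $t=B/(A+B)$. Then $L\le AB/(A+B)$. For $b\le2$, this is the quantity maximized in Eq. (6). For $b>2$, it is at most its value at $b=2$, since it increases with $A$. ∎

**Lemma 4.** *With $U=\xi^{2K}W_D$, we have $D^2\sum_{z<D}\gamma^zc_z^2\big/\binom{k-1}z\le U$.*

*Proof.* Let $Q(t)=\sum_{z<D}c_zt^z$, so that $F(q)=(1-q)^{K-1}Q(q/(1-q))$. Since $\|F\|\le2$, we have $|Q|\le2\xi^{-K}$ on $[0,\gamma]$.

By Bernstein's growth inequality, a polynomial of degree less than $D$ that is bounded by $M$ on $[0,\gamma]$ is bounded by $M(3+\sqrt8)^{D-1}$ on the complex ellipse $|t|+|t-\gamma|\le3\gamma$. This ellipse contains the disc $|t|\le\gamma$. Cauchy's estimate then gives $|c_z|\le2\xi^{-K}6^D\gamma^{-z}$.

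Also, $\binom{k-1}z\ge(k/(2D))^z$ for $z<D$. The left side of the claim is thus at most
$$4D^3\,36^D\xi^{-2K}\max\{1,2D/(k\gamma)\}^{D-1}.$$
This is at most $U$, because $2D^3\le8^D$. ∎

**Lower bounds.** Let $b$ attain the maximum in Eq. (6), and put $A=1-\pi b>0$ and $B=b-1>0$. Multiply both measures of Lemma 1 by $b/(1+E)$. This gives types $+$ and $-$, of masses $b/2$ and $\pi b/2$.

At type $+$, any prediction other than $1$ has conditional excess risk at least $B$. At type $-$, any prediction other than $\mathrm{ac}$ has conditional excess risk at least $A$.

Let $x$ be uniform on the $d$ points. Independently give each point type $+$ with probability $A/(A+B)$, and type $-$ otherwise. Fix a point $x$ and the types of all other points. By Lemma 2, the two possible sample laws $\mathbb P_+,\mathbb P_-$ are within total variation $n\beta_D/d$. The average conditional excess risk at $x$ is therefore at least
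$$\frac{AB}{A+B}\Big[\mathbb P_+(\widehat h(x)\ne1)+\mathbb P_-(\widehat h(x)\ne\mathrm{ac})\Big]\ge\Psi(\pi)\Big(1-\frac{n\beta_D}d\Big).$$
Averaging over $x$ proves the first lower bound.

For known $\theta$, use the unscaled measures, for which $A=B=E$. Let $x$ be uniform on $\lfloor d/2\rfloor\ge d/3$ pairs of points. In each pair, a fair coin decides which point has type $+$, and the other has type $-$. Every such source has $\theta=1/2$. Changing one coin changes the sample law by at most $3n\beta_D/d$ in total variation. The same argument gives $(1-3n\beta_D/d)E/2$.

**Upper bound.** Fix a point $x$ of probability $p(x)>0$, and suppress $x$ in $r$ and $\eta$. If $r=0$, choose $\eta$ arbitrarily. Let $v=c_z/\binom{k-1}z$ on recorded sets of size $z+1\le D$, and $v=0$ otherwise. By Eq. (2) and Lemma 4,
$$m:=\mathbb E[v\mid x]=r\int F\,d\nu_x\in[(1-E)r,(1+E)r],\qquad \mathbb E[v^2\mid x]\le U.$$

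Let $\widehat m$ be the average of $v$ over the records at $x$, or $0$ if there are none. Let $\widehat\eta$ be the empirical law of the singleton sets at $x$, or the uniform law if there are none. Choose $j\in\arg\max_l\widehat\eta_l$ and put
$$g=r(1+\eta_j),\qquad b=\frac{m(1+\eta_j)}{1-E},\qquad \widehat b=\frac{\widehat m(1+\widehat\eta_j)}{1-E}\ \text{ clipped to }[0,2/\pi].$$
The learner predicts $j$ with probability $t(\widehat b)$ and $\mathrm{ac}$ otherwise.

Let $\Delta=\max_l|\widehat\eta_l-\eta_l|$. The accuracy of $j$ exceeds that of $\mathrm{ac}$ by $g-1$. Hence the conditional excess risk is at most $L(t(\widehat b),g)+2r\Delta$.

The bounds on $m$ give $b\in[0,2/\pi]$ and $g\in I(b)$. The endpoints of $I(b)$ are 1-Lipschitz in $b$, and $L$ is 1-Lipschitz in $g$. By Lemma 3 and $1-E\ge\xi^K$, the conditional excess risk is at most
$$\Psi(\pi)+|\widehat b-b|+2r\Delta\le\Psi(\pi)+\xi^{-K}\big(2|\widehat m-m|+4r\Delta\big).\tag{9}$$

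Let $N$ and $N_1$ count all records and singleton records at $x$. Including the case of zero counts,
$$\mathbb E[(\widehat m-m)^2\mid N]\le\frac{2U}{N+1},\qquad \mathbb E[\Delta^2\mid N_1]\le\frac2{N_1+1}.$$
The counts are binomial, with success probabilities $p(x)$ and at least $p(x)r\xi^K$. A variable $Z\sim\mathrm{Bin}(n,p)$ satisfies $\mathbb E[1/(Z+1)]\le1/(np)$. Since $\xi^{-K}\le U$, both $\mathbb E|\widehat m-m|$ and $\mathbb E[r\Delta]$ are at most $\sqrt{2U/(np(x))}$.

The expectation of Eq. (9) is thus at most $\Psi(\pi)+6\sqrt{2W_D/(np(x))}$. Averaging over $x$, with $\sum_x\sqrt{p(x)}\le\sqrt d$ and $6\sqrt2<9$, proves Theorem 1. ∎

**Proof for Remark 1.** In the hard sources, the Bayes classifier takes values in $\{1,\mathrm{ac}\}$. This gives the first claim.

For the second, split each point $x$ into $M$ equally likely copies with the same label law. Give each copy a fixed rate, drawn once from $\nu_x$. Averaged over these draws, the records can be coupled with those of the original source unless some copy occurs twice. That event has probability at most $n^2/M$.

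The risk does not depend on the rates, and a classifier on the copies acts as a randomized classifier on the original points. Both lower bounds therefore hold on $dM$ points with deterministic $q(x)$, up to an additive loss of $n^2/M$. The Bayes classifier still lies in a class of Natarajan dimension $d$. ∎

## B PROOF FOR THEOREM 2

**Lemma 5.** *Let $1\le D\le k$, $\gamma_D=1-(1-D/K)^2$ and $0<\delta<1$.*

*(i) If $\gamma\le(1-\delta)\gamma_D$, then $E_D\le e^{-\delta^2D/4}$.*

*(ii) If $\gamma_D\le(1-\delta)\gamma$, then $\pi_D\le e^{-\delta^{3/2}D}$.*

*Proof.* Write $J=K-D$, $\kappa=D/K$ and $\omega=J/K=1-\kappa$.

(i) With the measures of Lemma 1, define the entire function
$$G(\zeta)=\int(1-q)^\zeta\,d(\mu^+-\mu^-)(q).$$
Then $G(0)=E_D$, and Eq. (5) gives $G(j)=0$ for $j=J,\dots,K-1$. For any $s>0$, we have $|G|\le\xi^{-s/2}$ on the half-plane $\operatorname{Re}\zeta\ge-s/2$.

Divide $G$ by $\prod_{j=J}^{K-1}\frac{\zeta-j}{\zeta+j+s}$. This product has modulus $1$ on the boundary line and tends to $1$ at infinity. The quotient is analytic and bounded on the half-plane, so the Phragmén–Lindelöf principle gives
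$$E_D\le\xi^{-s/2}\prod_{j=J}^{K-1}\frac j{j+s}.$$
Moreover,
$$\sum_{j=J}^{K-1}\log\Big(1+\frac sj\Big)\ge\int_J^K\log\Big(1+\frac st\Big)dt=\int_0^s\log\frac{K+v}{J+v}\,dv\ge s\log\frac{K+s}{J+s}.$$
Thus $E_D\le\big((1-D/(K+s))/\sqrt\xi\big)^s$.

Concavity of $t\mapsto\sqrt{1-t}$ gives $\sqrt\xi\ge1-(1-\delta)\kappa$. Choose $s=K\delta/(2-\delta)\ge K\delta/2$. Then
$$E_D\le\Big(\frac{1-\kappa+\kappa\delta/2}{1-\kappa+\kappa\delta}\Big)^s\le(1-\kappa\delta/2)^s\le e^{-\delta^2D/4}.$$

(ii) Here $\xi<\omega^2$. Let $F$ attain $E_D$, and put $f(u)=F(1-u)$. The polynomial $f$ has degree less than $K$ and a zero of order at least $J$ at $0$. It satisfies $|f|\le1+E_D$ on $[\omega^2,1]$ and $f(\xi)\ge1-E_D$. Consider
$$H(\tau)=f\Big(\frac{\omega^2-\tau^2}{1-\tau^2}\Big)\Big(\frac{1-\tau}{1+\tau}\Big)^K\Big(\frac{\omega+\tau}{\omega-\tau}\Big)^J.$$
The singularities at $1$ and $\omega$ are removable. So this rational function has no pole in the closed right half-plane, nor at infinity.

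On the imaginary axis, the argument of $f$ lies in $[\omega^2,1]$ and the other factors have modulus $1$. Hence $|H|\le1+E_D$ on the half-plane.

Take $\tau=\sqrt{1-\gamma_D/\gamma}$. Then $\sqrt\delta\le\tau<\omega$, and the argument of $f$ equals $\xi$. Therefore
$$\log\pi_D\le2K\operatorname{artanh}\tau-2K\omega\operatorname{artanh}\frac\tau\omega=-2K\sum_{l\ge1}\frac{\tau^{2l+1}}{2l+1}(\omega^{-2l}-1).$$
Keeping the first term and using $\omega^{-2}-1\ge2\kappa$ gives $\log\pi_D\le-\frac43D\delta^{3/2}$. ∎

The sequence $\mathcal M_n$ is nonincreasing, since a learner may ignore records. Theorem 1 with $D=k$ gives its limit. Part (b) follows from Lemma 5 and Eq. (7), because $\gamma_k=\gamma^*$.

For (a), Eq. (5) shows that $1-F$ ranges over all polynomials of degree at most $k$ that equal $1$ at $q=1$. The extremal property of the Chebyshev polynomial $T_k$ gives $E_k=1/T_k(2/\gamma-1)$. Since $2/\gamma-1=(\rho+\rho^{-1})/2$,
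$$E_k=\frac{2\rho^k}{1+\rho^{2k}},\qquad\sqrt{\pi_k}=\frac{1-\rho^k}{1+\rho^k}.$$
If $\rho^k\le1/3$, then $\pi_k\ge1/4$, and Eq. (6) gives $\Psi(\pi_k)=\rho^k$. ∎

## C PROOF FOR THEOREM 3

(a) Here $\beta_D=O(K^{-D})$ and $W_D=O(K^{D-1})$. Theorem 1 gives $\mathcal M_n-\Psi(\pi_D)\to0$.

On $[0,\Lambda]$, the functions $K^z\phi_z(\lambda/K)$ converge uniformly to the linearly independent functions $\lambda^ze^{-\lambda}$. The coefficients of the best approximations in this basis therefore stay bounded, and $E_D\to e_D$. The limit follows by continuity of $\Psi$.

Bernstein's theorem [20] states that, for $f\in C^D[0,\Lambda]$, the uniform distance from $f$ to the polynomials of degree less than $D$ equals $2(\Lambda/4)^D|f^{(D)}(\lambda_0)|/D!$ for some $\lambda_0\in[0,\Lambda]$. Apply it to $f(\lambda)=e^\lambda$. Since $e^{-\Lambda}\le e^{-\lambda}\le1$, the estimate of $e_D$ follows.

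Given $c$, choose $D>c+1$, then $\epsilon=e_D/4$, and then $k\ge D$ with $e_k<\epsilon$. For large $K$, Eq. (7) gives $\mathcal M_\infty<\epsilon$, while $\mathcal M_n>\epsilon$ at $n=\lfloor K^{D-1/2}\rfloor$. Hence $K^c<n^*(\epsilon)<\infty$.

(b) The assumptions imply $k\to\infty$ and $\gamma\to0$. For $D\le k$, we have $K\gamma_D=D(2-D/K)=(2-o(1))D$. Fix $0<\delta<\delta_0/4$.

For the lower bound, take $D=\lfloor(1-\delta)\Lambda/2\rfloor<k$. Then $\gamma_D\le(1-\delta)\gamma$, so Lemma 5(ii) gives $\Psi(\pi_D)\to1/2$. By Theorem 1,
$$n^*(\epsilon)\ge(1-2\epsilon-o(1))\,d\,(K/k-1)^D.$$

For the upper bound, take $D=\lceil(1+2\delta)\Lambda/2\rceil$. Eventually $D\le\min\{k,\Lambda\}$. Also $\gamma\le(1-\delta)\gamma_D$ eventually, because $(1-\delta)(1+2\delta)>1$. Lemma 5(i) then gives $\Psi(\pi_D)\to0$.

For $\gamma\le1/2$ we have $\xi^{-K}\le4^\Lambda$, so $W_D\le e^{O(\Lambda)}(K/k)^D$. Theorem 1 eventually gives
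$$n^*(\epsilon)\le\lceil(18/\epsilon)^2W_Dd\rceil.$$
Since $K/k\to\infty$, the factor $e^{O(\Lambda)}$ is $(K/k)^{o(\Lambda)}$. Letting $\delta\downarrow0$ completes the proof. ∎

## D PROOF FOR THEOREM 4

**Bias.** Condition on $(x,y,q)$. If $y>k$, the summand of Eq. (4) equals the zero-one loss. If $y\le k$, Eq. (3) shows that its mean is $F(q)$ when $h(x)=\mathrm{ac}$, $1-F(q)$ when $h(x)=y$, and $1$ otherwise. The corresponding losses are $1,0,1$. Thus $|\mathbb E\widehat R_F(h)-R(h)|\le\|1-F\|$, and
$$R(\widehat h)-\inf_{\mathcal H}R\le2\|1-F\|+2\sup_{h\in\mathcal H}|\widehat R_F(h)-\mathbb E\widehat R_F(h)|.$$

**Deviation.** The summand equals
$$\psi_{\rm ac}+(1-2\psi_{\rm ac})\mathbf 1\{h(x)\ne\mathrm{ac}\}+w\,\mathbf 1\{h(x)\in[k]\setminus S\},$$
where $|\psi_{\rm ac}|\le|w|$ and the last term is zero on $\bot$. On $N\ge d$ points, $\mathcal H$ has at most $(eN(k+1)^2/d)^d$ patterns [21]. Both families of indicators therefore have VC dimension $O(d\log k)$.

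We use the following standard bound [22, Theorems 2.6.4 and 2.14.1]. For a fixed square-integrable function $g$ and a countable family $\mathcal A$ of VC dimension at most $V$, where $V\ge1$,
$$\mathbb E\sup_{A\in\mathcal A}|(\mathbb P_n-\mathbb P)(g\mathbf 1_A)|\le C'\sqrt{V\,\mathbb Eg^2/n}.$$
Here $\mathbb P_n$ is the empirical measure and $C'$ is universal. Applying this to the three terms proves the main inequality.

(a) For $z\le k-2$, we have $\binom{k-1}z/\binom{k-2}z=\frac{k-1}{k-1-z}\le z+1$. By Eq. (2) and Lemma 4,
$$\mathbb Ew^2\le\sum_{z<D}\frac{\binom{k-1}z\gamma^zc_z^2}{\binom{k-2}z^2}\le D^2\sum_{z<D}\frac{\gamma^zc_z^2}{\binom{k-1}z}\le W_D.$$

(b) These weights correspond to $c_z=\binom kz$ for $z\le k-2$. Hence
$$0\le1-F(q)=\mathbb P(\mathrm{Bin}(k,q)\ge k-1)\le k\gamma^{k-1}.$$
Given $q$ and a known true label, let $Y\sim\mathrm{Bin}(k,1-q)$. The conditional second moment of $w$ equals
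$$\mathbb E\Big[\frac{k(k-1)^2}{Y(Y-1)^2};\ Y\ge2\Big]\le30k^3\,\mathbb E\frac1{(Y+1)(Y+2)(Y+3)}\le\frac{30}{(1-q)^3}.$$
The last step uses $\binom ki\big/\big((i+1)(i+2)(i+3)\big)=\binom{k+3}{i+3}\big/\big((k+1)(k+2)(k+3)\big)$.

(c) For distinct $y,j\in[k]$, the record is kept and omits $j$ with probability $(1-q)^{a+1}$. So Eq. (3) holds with $F\equiv1$, and the argument above applies. Finally, $\mathbb Ew^2\le\xi^{-a-2}\le\xi^{-K}$. ∎

## E PROOF FOR PROPOSITION 1

Let $\pi=\xi^a$, let $b$ attain the maximum in Eq. (6), and put $A=1-\pi b$ and $B=b-1$. Use only the labels $1$ and $k+1$, and the following two points.

| Point | Probability | $r(x)$ | $q$ |
|---|---|---|---|
| $x_1$ | $A/(A+B)$ | $b/2$ | $\gamma$ |
| $x_2$ | $B/(A+B)$ | $\pi b/2$ | $0$ |

At both points, a record is kept with probability $\pi b/2$. So $P_{\rm PL}$ and $P_{\rm te}$ have the same instance marginal. The true confidences put all their mass on label $1$, and Eq. (8) becomes
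$$\mathbb E\big[-\widehat\theta\log f_1(x)-(1-\widehat\theta)\log f_{\rm ac}(x)\big].$$
The term in parentheses in Eq. (8) is nonnegative, so the penalty vanishes.

The minimizer has $f_1=\widehat\theta$ and $f_{\rm ac}=1-\widehat\theta$ at both points, and it predicts the same label at both. Predicting $\mathrm{ac}$ costs $B$ at $x_1$, and predicting $1$ costs $A$ at $x_2$. Either way, the excess risk is $AB/(A+B)=\Psi(\pi)$. For $a=1$ and $\gamma\le3/4$, Eq. (6) gives $\Psi(1-\gamma)=\rho$. ∎
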